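# A SHORT FINITE-TIME ANALYSIS OF ROBUST MULTI-AGENT Q-LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-agent robust Q-learning (MARQ) lets a network of agents with private rewards learn a worst-case optimal policy from one trajectory. We give a short and complete proof of its sample complexity theorem, due to Wang, Wang, Zhou, Velasquez and Zou. We compare the algorithm with a copy of itself whose targets use the optimal value function. The copy has a closed form, and the distance between the two obeys a one-step scalar inequality. The consensus error of the iterates is never estimated, and the only concentration result we quote is Hoeffding's inequality for independent variables. All constants are explicit. They depend only on the reward bound when the discount factor is at least 1/10, and an example shows that this cannot hold for all discount factors.

***Index Terms*—** Robust Markov decision process, decentralized Q-learning, sample complexity, Poisson equation

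## 1. INTRODUCTION

In collaborative multi-agent reinforcement learning, each agent sees only its own reward, while the team is judged by the average reward. If the environment may change after training, it is natural to optimize against the worst transition kernel in an uncertainty set [2, 3]. Wang et al. [1] proposed MARQ for this problem by combining robust Q-learning [4] with averaging between neighbors. Their main result [1, Theorem 3] gives a sample complexity matching the single-agent bound of Li et al. [5].

The proof sketched in [1] first bounds the disagreement between the agents. It then treats their average as a perturbed single-agent iteration, which gives a four-term recursion in random matrix products and all past errors. Solving such a recursion is the work of [4, 5], which also rely on a concentration inequality for Markov chains [6]. Lim and Lee [7] use the same split in the non-robust case, together with two comparison systems, and obtain a worse dependence on the stationary distribution. Recent sharper bounds concern other settings: a single non-robust agent [8], a different single-agent robust algorithm [9], and a different networked algorithm with a generative model [10].

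In this paper, we remove both the split and the recursion over past errors. The proof has three parts. First, we define a linear reference process that *includes the communication step*, so that one formula accounts for both sampling noise and unequal rewards. Second, we compare each agent with its own reference. This comparison uses only one fact about the network: averaging does not increase a maximum. Third, we count visits with an elementary supermartingale, which needs neither spectral theory nor a burn-in period.

Several ingredients are known. Subtracting averaged noise and contracting over epochs goes back to Tsitsiklis [11] and Even-Dar and Mansour [12]; see also [13]. Wainwright [14] evaluates the noise at the fixed point. Applying Hoeffding's inequality along the visits to one state-action pair follows [5]. Visit-count bounds of the type we prove appear in [6, 15], and Glynn and Ormoneit [16] derive concentration from the Poisson equation. Our contribution is the networked reference process and the short proof built around it.

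## 2. PROBLEM MODEL

In this section, we recall the model of [1] and fix notation.

There are $N$ agents, a finite state space $\mathcal S$, a finite joint action space $\mathcal A$, and a discount factor $\gamma\in(0,1)$. Write $x=(s,a)$ and $d=|\mathcal S||\mathcal A|$. The vector $r(x)\in\mathbb R^N$ lists the agents' rewards, and $\bar r(x)$ is their average. Throughout, $\|\cdot\|$ is the largest absolute entry of a vector or array, and $\mathbf 1\in\mathbb R^N$ is the all-one vector.

The uncertainty set at $x$ is $\{(1-R)\hat p^{x}+Rp: p\in\Delta(\mathcal S)\}$, where $\hat p$ is the unknown nominal kernel and $0\le R<1$. For a table $q\in\mathbb R^{\mathcal S\times\mathcal A}$, define

$$F(q,s')=\gamma(1-R)\max_a q(s',a)+\gamma R\min_s\max_a q(s,a).$$

Maxima and minima are 1-Lipschitz, so

$$|F(q,s')-F(q',s')|\le\gamma\|q-q'\|,\qquad F(0,s')=0. \tag{1}$$

The optimal robust Q-function is the unique solution of the robust Bellman equation [2, 3], which here reads

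$$Q^*(x)=\bar r(x)+\mathbb E_{s'\sim\hat p^x}F(Q^*,s'). \tag{2}$$

The data form one trajectory $x_t=(s_t,a_t)$, generated from an arbitrary start by $\hat p$ and a fixed behavior policy. We denote its transition matrix by $P$.

## 3. MULTI-AGENT ROBUST Q-LEARNING

In this section, we state the algorithm and its guarantees, and then prove them.

Agent $i$ holds a table $Q_t^{(i)}$, and $Q_t(x)\in\mathbb R^N$ collects the agents' entries at $x$. In each step, the agents update the visited entry and then average their tables using a weight matrix $G$.

**Algorithm 1 (MARQ [1]).** Fix $Q_0$ and step sizes $\alpha_t\in[0,1]$. Let $\alpha_t(x)=\alpha_t$ if $x=x_t$, and $\alpha_t(x)=0$ otherwise. For every $t\ge0$ and every $x$, set

$$Q_{t+1}(x)=G\Big[(1-\alpha_t(x))Q_t(x)+\alpha_t(x)\Big(r(x)+\big(F(Q_t^{(i)},s_{t+1})\big)_{i=1}^N\Big)\Big]. \tag{3}$$

We write $\|Q_t-Q^*\|=\max_i\|Q_t^{(i)}-Q^*\|$ and use the assumptions of [1].

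**Assumption 1.** *$G$ is nonnegative and doubly stochastic, and $\lambda:=\|G-J\|_2<1$, where $J=\mathbf 1\mathbf 1^\top/N$.*

For the symmetric weights of an undirected graph, $\lambda$ is the $\lambda_{\max}$ of [1]. That eigenvalue must be read in modulus for the limit $G^t\to J$ stated there to hold.

**Assumption 2.** *$\|r(x)\|\le R_{\max}$ for all $x$.*

Put $B=R_{\max}/(1-\gamma)$. By (1) and (2), $\|Q^*\|\le B$.

**Assumption 3.** *The chain $(x_t)$ is uniformly ergodic, with stationary distribution $\mu$ and $\mu_{\min}:=\min_x\mu(x)>0$.*

Let $t_{\rm mix}$ be the least $t\ge1$ for which every row of $P^t$ is within total variation distance $1/4$ of $\mu$. For $T\ge1$ and $\delta\in(0,1)$, put $L=\log(dT/\delta)$.

**Theorem 1 (Finite-time Error Bound).** *Under Assumptions 1–3, let $\alpha_t=\alpha\in(0,1]$ and $n=\lceil\max\{4/\alpha,\,8t_{\rm mix}L\}/\mu_{\min}\rceil$. With probability at least $1-4\delta$,*

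$$\|Q_T-Q^*\|\le \|Q_0-Q^*\|\,e^{-\frac{1-\gamma}{2}\lfloor T/n\rfloor}+\frac{\gamma(1-R)B\sqrt{2\alpha L}}{1-\gamma}+\frac{\alpha\lambda\sqrt N R_{\max}}{(1-\gamma)(1-\lambda)}. \tag{4}$$

The three terms come from the initialization, the sampled transitions and the unequal rewards. Substituting the step size of [1] gives the main theorem of that paper.

**Theorem 2 (Sample Complexity; [1, Theorem 3]).** *Under Assumptions 1–3, let $\|Q_0\|\le B$. There are constants $c_0,c_1>0$ with the following property. Let*

$$0<\epsilon<\min\Big\{\frac1{1-\gamma},\,\epsilon_0\Big\},\qquad \epsilon_0=\frac{(1-R)^2(1-\lambda)\gamma\log(d/\delta)}{4c_1\sqrt N R_{\max}(1-\gamma)^2},$$

*and put $\ell=\log\frac1{(1-\gamma)^2\epsilon}$. Suppose that*

$$T\ge c_0\underbrace{\frac{L\ell}{\mu_{\min}}\Big(\frac1{(1-\gamma)^5\epsilon^2}+\frac{t_{\rm mix}}{1-\gamma}\Big)}_{T_0}+\underbrace{\frac1{\log\lambda}\log\frac{\epsilon(1-\gamma)^2}{4\sqrt N R_{\max}\gamma}}_{T_1}, \tag{5}$$

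$$\alpha_t=\alpha=\frac{c_1}{L}\min\Big\{\frac{(1-\gamma)^4\epsilon^2}{(1-R)^2\gamma^2},\,\frac1{t_{\rm mix}}\Big\}, \tag{6}$$

*where $T_1=0$ if $\lambda=0$. Then $\|Q_T-Q^*\|<5\epsilon$ with probability at least $1-6\delta$.*

*With $M=\max\{1,R_{\max}\}$, it suffices to take*

$$c_1\le\frac1{2M^2},\qquad c_0\ge c:=\frac{20\log(4M)}{\gamma c_1}, \tag{7}$$

*and, if $\gamma<1/10$, to require also*

$$c_1\le\frac{\gamma(1-R)(1-\lambda)}{\sqrt N M},\qquad c_0\ge c+\frac1{\gamma^2(1-\lambda)}. \tag{8}$$

The constants are unspecified in [1]. By (7), they can be chosen from $R_{\max}$ alone for all $\gamma\ge1/10$. Section 4 shows that further dependence is unavoidable for small $\gamma$. A bound on $Q_0$ is implicit in [1], and is needed because (5) does not involve $Q_0$.

***Proof of Theorem 1.*** Run the algorithm a second time on the same trajectory, starting at $Q^*$ and using $Q^*$ in every target. That is, let $Y_0(x)=Q^*(x)\mathbf 1$ and

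$$Y_{t+1}(x)=G\big[(1-\alpha_t(x))Y_t(x)+\alpha_t(x)\big(r(x)+F(Q^*,s_{t+1})\mathbf 1\big)\big]. \tag{9}$$

**Part I: $Y_t$ stays near $Q^*$.** Let $\xi_t=\bar r(x_t)+F(Q^*,s_{t+1})-Q^*(x_t)$. Fix $x$, and let $t_1<t_2<\cdots$ be its visit times, which are almost surely finite. Suppose exactly $k$ of them precede $t$. Since $G\mathbf 1=\mathbf 1$ and $G^m(I-J)=(G-J)^m$ for $m\ge1$, unrolling (9) gives

$$Y_t(x)-Q^*(x)\mathbf 1=\sum_{j=1}^k\alpha(1-\alpha)^{k-j}\big[\xi_{t_j}\mathbf 1+(G-J)^{t-t_j}r(x)\big]. \tag{10}$$

The exponents $t-t_j$ are distinct positive integers. Hence the reward terms have total norm at most $\alpha\sqrt N R_{\max}\lambda/(1-\lambda)$.

By the strong Markov property, the states $s_{t_j+1}$ are independent with law $\hat p^x$. The $\xi_{t_j}$ are therefore independent. They have mean zero by (2), and lie in an interval of length $2\gamma(1-R)B$. The squared weights in (10) sum to at most $\alpha$. So, for each fixed $k$, Hoeffding's inequality gives

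$$\mathbb P\Big(\Big|\sum_{j=1}^k\alpha(1-\alpha)^{k-j}\xi_{t_j}\Big|>\gamma(1-R)B\sqrt{2\alpha L}\Big)\le2e^{-L}.$$

Take a union bound over $x$ and $1\le k\le T$. With probability at least $1-2\delta$, for all $t\le T$,

$$\|Y_t-Q^*\|\le w:=\gamma(1-R)B\sqrt{2\alpha L}+\frac{\alpha\lambda\sqrt N R_{\max}}{1-\lambda}. \tag{11}$$

**Part II: $Q_t$ approaches $Y_t$.** This part is deterministic and applies as long as $\|Y_t-Q^*\|\le w$. Let $Z_t=Q_t-Y_t$, and subtract (9) from (3). The rewards cancel and $G$ does not increase $\|\cdot\|$, so (1) gives

$$\|Z_{t+1}(x)\|\le(1-\alpha_t(x))\|Z_t(x)\|+\alpha_t(x)\gamma(\|Z_t\|+w).$$

Let $b=\gamma w/(1-\gamma)$, so that $\gamma(b+w)=b$. The excess $u_t(x)=\max\{\|Z_t(x)\|-b,\,0\}$ then satisfies

$$u_{t+1}(x)\le(1-\alpha_t(x))u_t(x)+\alpha_t(x)\gamma\|u_t\|.$$

In particular, $\|u_t\|$ is nonincreasing. For $t\ge m$, it follows that

$$u_{t+1}(x)-\gamma\|u_m\|\le(1-\alpha_t(x))\big(u_t(x)-\gamma\|u_m\|\big).$$

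Call an interval $[m,m')$ *complete* if $\sum_{m\le t<m'}\alpha_t(x)\ge1$ for every $x$. Over such an interval, the factors $1-\alpha_t(x)$ have product at most $1/e<1/2$. Thus

$$\|u_{m'}\|\le\Big(\gamma+\frac{1-\gamma}2\Big)\|u_m\|\le e^{-(1-\gamma)/2}\|u_m\|. \tag{12}$$

Also, $\|u_0\|\le\|Q_0-Q^*\|$, and the triangle inequality gives

$$\|Q_t-Q^*\|\le\|u_t\|+b+w=\|u_t\|+\frac w{1-\gamma}. \tag{13}$$

**Part III: blocks of length $n$ are complete.** Write $\operatorname{osc}g=\max g-\min g$. Applying $P$ does not increase oscillation. Applying $P^{t_{\rm mix}}$ at least halves it, because any two of its rows are within total variation distance $1/2$.

Fix $x$, with indicator function $1_x$, and let $\theta=1/(2t_{\rm mix})$. The $k$-th term of

$$h=\sum_{k\ge0}P^k\big(1_x-\mu(x)\big)$$

has $\mu$-mean zero and oscillation at most $2^{-\lfloor k/t_{\rm mix}\rfloor}$. So the series converges, $\operatorname{osc}h\le1/\theta$, and $h-Ph=1_x-\mu(x)$. The function $f=1+\theta(\max h-h)$ takes values in $[1,2]$, and hence

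$$Pf=f+\theta1_x-\theta\mu(x)\le f\cdot\big(1+\theta1_x-\theta\mu(x)/2\big)\le f\,e^{\theta1_x-\theta\mu(x)/2}.$$

Let $K_t$ count the visits to $x$ before time $t$. The last display says that $f(x_t)e^{\theta\mu(x)t/2-\theta K_t}$ is a supermartingale. It starts at a value of at most 2. By Markov's inequality, from any initial pair,

$$\mathbb P\big(K_n<\mu(x)n/4\big)\le2e^{-\theta\mu(x)n/4}\le2e^{-L}.$$

Note that $\mu(x)n/4\ge1/\alpha$. By the Markov property and a union bound over pairs and blocks, the first $\lfloor T/n\rfloor$ blocks of length $n$ are all complete with probability at least $1-2\delta$. When this event and (11) both hold, applying (12) to each block and then (13) proves (4). □

***Proof of Theorem 2.*** We may assume $\delta<1/6$, so that $L\ge1$ and $\alpha\le1/2$. By (1) and (3), $\|Q_t\|\le B$ for all $t$. The error is thus at most $2B$, and we may also assume $5\epsilon\le2B$. Since $\epsilon<1/(1-\gamma)$, we have $\ell\ge\gamma$.

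We first check that $T\ge cT_0$. From $5\epsilon\le2B$ we get $T_1\ge\log(10\gamma)/\log(1/\lambda)$. This is nonnegative if $\gamma\ge1/10$. Otherwise it is at least $-1/(\gamma(1-\lambda))$, which (8) offsets because $T_0\ge\ell\ge\gamma$. We now bound the three terms of (4).

*First term.* Since $c_1\le1/2$, (6) gives $8t_{\rm mix}L\le4/\alpha$. Hence $n\le5/(\alpha\mu_{\min})\le5(1-\gamma)T_0/(c_1\ell)$, and

$$\frac{(1-\gamma)T}{2n}\ge\frac{2\ell\log(4M)}{\gamma}\ge\ell+\log(4M).$$

The first term is therefore at most $2B\sqrt e\,e^{-\ell}/(4M)<\epsilon$.

*Second term.* By (6) and (7), it is at most $\sqrt{2c_1}\,R_{\max}\epsilon\le\epsilon$.

*Third term.* By (6) and $L\ge\log(d/\delta)$, it is at most

$$\frac{1-\gamma}{4\gamma}\cdot\frac{\epsilon^2}{\epsilon_0}, \tag{14}$$

which is less than $9\epsilon/4$ if $\gamma\ge1/10$. If $\gamma<1/10$, apply $\min\{y^2,1\}\le y$ in (6) to get $\alpha\le c_1(1-\gamma)^2\epsilon/((1-R)\gamma)$. By (8), the third term is then at most $\epsilon$.

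In both cases, the sum is less than $5\epsilon$. □

The same comparison gives the convergence result [1, Theorem 2], whose proof is omitted there. The step sizes in that result are of order $(\log t)/t$, and so satisfy the conditions below.

**Theorem 3 (Asymptotic Convergence).** *Under Assumptions 1–3, let $\alpha_t\in[0,1]$ be deterministic, with $\sum_t\alpha_t^2<\infty$ and $\liminf_t t\alpha_t>0$. Then $\|Q_t-Q^*\|\to0$ almost surely.*

***Proof.*** Fix $x$. By the ergodic theorem, its visit times satisfy $t_k\sim k/\mu(x)$, so $\sum_t\alpha_t(x)=\infty$ almost surely. Define $z_0=0$ and $z_{t+1}=(1-\alpha_t(x))z_t+\alpha_t(x)\xi_t$. Unrolling (9) as before gives

$$\|Y_t(x)-Q^*(x)\mathbf 1\|\le|z_t|+\sqrt N R_{\max}\sum_{v<t}\alpha_v\lambda^{t-v}.$$

The last sum tends to zero because $\alpha_t\to0$. The martingale $\sum_{v<t}\alpha_v(x)\xi_v$ is bounded in mean square, so its tails $\rho_t=\sum_{v\ge t}\alpha_v(x)\xi_v$ tend to zero almost surely. Since

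$$z_{t+1}+\rho_{t+1}=(1-\alpha_t(x))(z_t+\rho_t)+\alpha_t(x)\rho_t$$

and $\sum_t\alpha_t(x)=\infty$, we get $z_t\to0$. Thus $\|Y_t-Q^*\|\to0$.

For every $w>0$, Part II now applies from some time on, and infinitely many disjoint complete intervals follow that time. By (12) and (13), $\limsup_t\|Q_t-Q^*\|\le w/(1-\gamma)$. Let $w\downarrow0$. □

## 4. AN EXAMPLE

In this section, we show that the constants in Theorem 2 cannot be chosen from $R_{\max}$ alone for every $\gamma$, or even from $R_{\max}$ and $\gamma$.

Take two states, one joint action and uniform transitions, so that $d=2$, $\mu_{\min}=1/2$ and $t_{\rm mix}=1$. Take two agents with constant rewards $1$ and $-1$, and let

$$Q_0=0,\qquad\gamma=\frac1{200},\qquad G=\begin{pmatrix}3/4&1/4\\1/4&3/4\end{pmatrix},\qquad\lambda=\frac12.$$

Averaging halves the difference between the two agents. Since $F$ is monotone in its table argument, induction in (3) gives $Q_t^{(1)}\ge Q_t^{(2)}$ and $Q_{t+1}^{(1)}(x_t)-Q_{t+1}^{(2)}(x_t)\ge\alpha$. Hence $\|Q_T-Q^*\|\ge\alpha/2$ on every trajectory.

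Now fix any $c_0,c_1>0$. For a large integer $k$, set

$$R=1-k^{-2},\qquad\delta=2e^{-k},\qquad\epsilon=\frac{\gamma}{12c_1k^3},\qquad T=k^8.$$

Then $\epsilon<\epsilon_0$ because $8\sqrt2<12$. The right side of (5) is $O(k^7\log k)$, so (5) holds. Moreover, $L=k+8\log k$, and (6) gives

$$\frac\alpha\epsilon=\frac{(1-\gamma)^4k}{12\gamma L}\longrightarrow\frac{(1-\gamma)^4}{12\gamma}>16.$$

For large $k$, the error therefore exceeds $5\epsilon$ with probability one.

Uniform constants are available for $\gamma<1/10$ after a small change of hypotheses: require $\epsilon<10\gamma\epsilon_0$, replace $\ell$ by $\max\{\ell,1/10\}$ in (5), and delete $T_1$. The proof of Theorem 2 then works with the constants (7) evaluated at $\gamma=1/10$, since (14) is less than $5\epsilon/2$.

## 5. CONCLUSION

We proved the sample complexity theorem for MARQ by comparing the algorithm with one linear process. The spectral gap of the network enters only through a geometric series, the uncertainty set through (1) and the range of the noise, and the mixing time through a count of visits. We did not try to improve the factor $(1-\gamma)^{-5}$. It would be interesting to know whether an equally short argument carries the sharper single-agent rate of [8] over to networks.

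## 6. REFERENCES

[1] Y. Wang, Y. Wang, Y. Zhou, A. Velasquez, and S. Zou, "Data-driven robust multi-agent reinforcement learning," in *Proc. IEEE MLSP*, 2022.

[2] A. Nilim and L. El Ghaoui, "Robustness in Markov decision problems with uncertain transition matrices," in *Proc. NIPS*, 2003.

[3] G. N. Iyengar, "Robust dynamic programming," *Mathematics of Operations Research*, vol. 30, pp. 257–280, 2005.

[4] Y. Wang and S. Zou, "Online robust reinforcement learning with model uncertainty," in *Proc. NeurIPS*, 2021.

[5] G. Li, Y. Wei, Y. Chi, Y. Gu, and Y. Chen, "Sample complexity of asynchronous Q-learning: Sharper analysis and variance reduction," in *Proc. NeurIPS*, 2020.

[6] D. Paulin, "Concentration inequalities for Markov chains by Marton couplings and spectral methods," *Electronic Journal of Probability*, vol. 20, 2015.

[7] H.-D. Lim and D. Lee, "A finite-time analysis of distributed Q-learning," arXiv:2405.14078, 2024.

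[8] Y. Peng, "Hitting-time bounds for asynchronous Q-learning," arXiv:2610.13901, 2026.

[9] Y. Jiao and G. Li, "Provably efficient Q-learning for robust reinforcement learning," arXiv:2610.35656, 2026.

[10] S. Maity, F. Zhu, A. Mitra, and R. W. Heath Jr., "Variance-reduced Q-learning over static and time-varying networks," arXiv:2607.21876, 2026.

[11] J. N. Tsitsiklis, "Asynchronous stochastic approximation and Q-learning," *Machine Learning*, vol. 16, pp. 185–202, 1994.

[12] E. Even-Dar and Y. Mansour, "Learning rates for Q-learning," *Journal of Machine Learning Research*, vol. 5, pp. 1–25, 2003.

[13] S. Chandak, "Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach," arXiv:2607.17595, 2026.

[14] M. J. Wainwright, "Stochastic approximation with cone-contractive operators: Sharp $\ell_\infty$-bounds for Q-learning," arXiv:1905.06265, 2019.

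[15] K.-M. Chung, H. Lam, Z. Liu, and M. Mitzenmacher, "Chernoff-Hoeffding bounds for Markov chains: Generalized and simplified," arXiv:1201.0559, 2012.

[16] P. W. Glynn and D. Ormoneit, "Hoeffding's inequality for uniformly ergodic Markov chains," *Statistics & Probability Letters*, vol. 56, pp. 143–146, 2002.
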